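\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\dsp}{d_{\mathrm{sp}}}
\newcommand{\Mt}{\widetilde{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Ut}{\widetilde{\mathcal{U}}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\but}{\widetilde{\mathbf{u}}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\lamt}{\widetilde{\lambda}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\title{On the Worst-case Perturbation of Invariant Subspaces of Normal Matrices and a Matching Problem on the Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

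\begin{abstract}
\noindent
We ask how far, in the Frobenius $\sin\Theta$ metric, a perturbation of given operator norm can move an invariant subspace of a given normal matrix. Suppose the norm is below half the spectral gap. For every Hermitian matrix we compute the worst case exactly: its square is the weight of a maximum matching between the two groups of eigenvalues. For every pair of normal matrices we obtain the optimal bound in terms of the gap, and we show that the matching formula gives the worst case to within a factor $1.26$, which improves to $1+O((\text{norm}/\text{gap})^4)$ for small perturbations. We also give bounds that need no normality of the perturbed matrix, and a bound that needs no gap. The results are applied to graph Laplacians.
\end{abstract}

\tableofcontents

\section{Introduction}

Let the spectrum of a normal matrix be split into two groups at distance $\delta$, and let a perturbation $E$ have operator norm at most $\eps$. Known bounds on the rotation of the corresponding $q$-dimensional invariant subspace, in terms of the unperturbed spectrum, fall mainly into two classes.
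(1) Some restrict the relative position of the groups. For Hermitian matrices, when $\eps<\delta/2$ and the convex hull of one group misses the other, the $\sin2\Theta$ theorem of Davis and Kahan \cite{Davis,DK} bounds every principal angle by $\frac12\arcsin(2\eps/\delta)$. For a block of consecutive eigenvalues of a symmetric matrix, Yu, Wang and Samworth \cite{YWS} prove $\|\sin\Theta\|_F\le 2\min(\sqrt q\,\eps,\|E\|_F)/\delta$ for all $\eps$.
(2) Others allow any relative position, with weaker constants. For Hermitian matrices the largest angle is at most $\frac12\arcsin(\pi\eps/\delta)$ when $\eps\le\delta/\pi$ \cite{AM,See1}, and nontrivial bounds are known up to $\eps\approx0.4548\,\delta$ \cite{See2}. For two normal $n\times n$ matrices and $\eps<\delta/2$, Bhattacharya \cite[Proposition 2]{Bha} proves, with $\dsp=\|\sin\Theta\|_F/\sqrt q$, that
\begin{equation}\label{eq:old}
\dsp\le\min\Big(1,\sqrt{\tfrac{n-q}{q}}\Big)\frac{\eps}{\delta-\eps},
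\qquad
\dsp\le\frac{\|E\|_F}{\sqrt{2q}\,(\delta-\eps)}.
\end{equation}

We take \eqref{eq:old} as our starting point. We find the optimal denominator in both inequalities, and then go on to the finer question of the worst case for an \emph{individual} matrix. It turns out to be governed by a matching problem in which each eigenvalue can be used only once.

Other refinements use more information about $E$ than its size. Examples are the residual form of \eqref{eq:old} in \cite{Bha}, the bounds of \cite{JW,TV}, and the recent estimates \cite{BM} for off-diagonal perturbations. Such bounds can be smaller than ours for a particular $E$, and they are not superseded here.

\begin{definition}[Notations]\label{def:not}
The matrix $M\in\mathbb C^{n\times n}$ is normal, with eigenvalues $\lambda_i$ and orthonormal eigenvectors $\bu_i$, $i\in N=\{1,\dots,n\}$. We fix $J\subset N$ with $1\le q=|J|\le n-1$, write $J^c=N\setminus J$ and $\lambda_J=\{\lambda_j: j\in J\}$, and put
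\[
\U=\spn\{\bu_j:j\in J\},\quad m=\min(q,n-q),\quad r_{jk}=|\lambda_j-\lambda_k|,\quad \delta=\min_{j\in J,\,k\in J^c}r_{jk}.
\]
The perturbed matrix is $\Mt=M+E$, where $\|E\|_2\le\eps$ and $\eps>0$. It is assumed normal only where we say so; in that case $\lamt_l$ and $\but_l$ denote its eigenvalues and an orthonormal eigenbasis. If $\eps<\delta/2$, then $\Ut$ is the sum of the generalized eigenspaces of $\Mt$ for the eigenvalues within distance $\eps$ of $\lambda_J$. For normal $\Mt$ this is the subspace used in \eqref{eq:old}.

A \emph{matching} is a set $\pi\subseteq J\times J^c$ in which no index occurs twice. For a non-negative function $f$ let
\[
\W_f(\eps)=\max_{\pi}\sum_{(j,k)\in\pi}f\Big(\frac{\eps}{r_{jk}}\Big),
\]
the maximum being over all matchings. We use the two weights
\[
\psi(x)=\frac{1-\sqrt{1-4x^2}}{2}=\sin^2\big(\tfrac12\arcsin 2x\big),
\qquad
\varphi(x)=\frac{x^2}{x^2+(1-x)^2}
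\qquad(0\le x\le\tfrac12),
\]
and we set $\psi(x)=\frac12$ for $\frac12<x\le\infty$.
\end{definition}

\noindent The contents and main results are the following.
\begin{enumerate}
\item Section~\ref{sec:prelim} collects facts about the metric, the weights and matchings. Section~\ref{sec:elem} contains the lemmas on which the bounds rest, including a normal perturbation that attains the value $\W_\psi(\eps)$.

\item Section~\ref{sec:exact} solves the problem exactly when the eigenvalues of $M$ are collinear, in particular for Hermitian $M$. For every $J$ and $\eps<\delta/2$, \textbf{Proposition~\ref{prop:exact}} gives
\begin{equation}\label{eq:exact}
\max_{\|E\|_2\le\eps}\ q\,\dsp(\U,\Ut)^2~=~\W_\psi(\eps).
\end{equation}

\item Section~\ref{sec:normal} treats all pairs of normal matrices. By \textbf{Proposition~\ref{prop:gap}}, the denominator $\delta-\eps$ in both inequalities \eqref{eq:old} can be replaced by
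\begin{equation}\label{eq:deltaeps}
\delta_\eps=\sqrt{\tfrac12\,\delta\big(\delta+\sqrt{\delta^2-4\eps^2}\big)},
\end{equation}
and by nothing larger. Thus $\dsp<1/\sqrt2$ throughout the range $\eps<\delta/2$, whereas for $q\le n/2$ the first bound in \eqref{eq:old} tends to the trivial value $1$. For every normal $M$, \textbf{Proposition~\ref{prop:match}} gives
\[
\W_\psi(\eps)~\le\max_{\Mt\text{ normal},\ \|E\|_2\le\eps} q\,\dsp(\U,\Ut)^2~\le~\W_\varphi(\eps)~\le~\tfrac{\sqrt2+\sqrt3}{2}\,\W_\psi(\eps).
\]

\item Section~\ref{sec:nonnormal} removes the normality of $\Mt$. For instance, if $\eps\le\delta/10$, then by \textbf{Proposition~\ref{prop:nonnormal}} formula \eqref{eq:exact} holds up to a factor $81/80$ for every normal $M$. Section~\ref{sec:nogap} removes the condition $\eps<\delta/2$ for normal pairs (\textbf{Proposition~\ref{prop:nogap}}).

\item Section~\ref{sec:graph} applies \eqref{eq:exact} to the graph connection problem of \cite{Bha}.
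\end{enumerate}
We do not know whether \eqref{eq:exact} holds exactly for every normal $M$.

\section{Preliminaries}\label{sec:prelim}

\subsection{The Subspace Metric}

Let $\mathcal X$ be a $q$-dimensional subspace. As in \cite{Bha}, $\dsp(\U,\mathcal X)$ is $1/\sqrt{2q}$ times the Frobenius distance between the orthogonal projections onto $\U$ and $\mathcal X$. At most $m$ principal angles between the two subspaces are non-zero; denote the $m$ largest by $\theta_1\ge\dots\ge\theta_m$. If $[X,Y]$ is unitary and the columns of $X$ span $\mathcal X$, we have the standard identities (cf.\ \cite[Lemmas 1 and 2]{Bha})
\begin{equation}\label{eq:metric}
q\,\dsp(\U,\mathcal X)^2=\sum_{i=1}^m\sin^2\theta_i=\sum_{k\in J^c}\|X^\dagger\bu_k\|_2^2=\sum_{j\in J}\|Y^\dagger\bu_j\|_2^2 .
\end{equation}

\subsection{Some Results Involving Weights and Matchings}

\begin{lemma}[Properties of the Weights]\label{lem:psi}~
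\begin{enumerate}
\item For $x,s\in[0,\frac12]$ we have $\psi(x)(1-\psi(x))=x^2$, and $s\le\psi(x)$ if and only if $s(1-s)\le x^2$.
\item The function $y\mapsto\psi(\sqrt y)$ is increasing and convex on $[0,\frac14]$.
\item The function $\chi(y)=y\,\psi(y^{-1/2})$ is decreasing and convex on $[4,\infty)$, and $\chi\big(\frac1{s(1-s)}\big)=\frac1{1-s}$ for $0<s\le\frac12$.
\item On $[0,\frac12]$ we have $\varphi\le c\,\psi$, where $c=\frac{\sqrt2+\sqrt3}2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts 1 and 2 follow at once from the formula for $\psi$. By part 1, $\chi(y)=1/(1-\psi(y^{-1/2}))$, which gives the monotonicity and the stated value. Convexity follows from $\chi(y)=\frac12\big(y-\sqrt{y(y-4)}\big)$, since the geometric mean is concave.

For part 4 let $x>0$ and $y=1-2x$. Since $2x+\sqrt{1-4x^2}\le\sqrt2$,
\[
\frac{\varphi(x)}{\psi(x)}=\frac{1+\sqrt{1-4x^2}}{1+y^2}\le\frac{\sqrt2+y}{1+y^2}\le c .
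\]
The last step holds because $cy^2-y+c-\sqrt2$ has discriminant zero.
\end{proof}

A non-negative array is \emph{doubly substochastic} if all its row and column sums are at most $1$.

\begin{lemma}\label{lem:birk}
If $(p_{jk})_{j\in J,k\in J^c}$ is doubly substochastic, then $\sum_{j,k}p_{jk}f(\eps/r_{jk})\le\W_f(\eps)$.
\end{lemma}

\begin{proof}
By the substochastic form of Birkhoff's theorem \cite{Mirsky}, applied after padding with zeros to a square array, $p$ is a convex combination of indicator arrays of matchings.
\end{proof}

The use of Birkhoff's theorem in spectral perturbation theory goes back to Hoffman and Wielandt \cite{HW}, who match the eigenvalues of $M$ with those of $\Mt$. Our matchings join two parts of the spectrum of $M$, and the main task is to find suitable arrays $p$.

\section{Results on the Worst-case Perturbation}

\subsection{Elementary Results on Compressions and Approximate Eigenvectors}\label{sec:elem}

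\begin{lemma}\label{lem:comp}
Let $\eps<\delta/2$, with $\Mt$ not necessarily normal. Then $\dim\Ut=q$. Let $[X,Y]$ be unitary, with the columns of $X$ spanning $\Ut$, and put
\[
T_1=X^\dagger MX,\qquad T_2=Y^\dagger MY,\qquad C=Y^\dagger MX .
\]
Then $\|C\|_2\le\eps$, the eigenvalues of $T_1$ lie within $\eps$ of $\lambda_J$, and those of $T_2$ lie within $\eps$ of $\lambda_{J^c}$.
\end{lemma}

\begin{proof}
The closed $\eps$-neighborhoods $K_1$ of $\lambda_J$ and $K_2$ of $\lambda_{J^c}$ are disjoint compact sets. Since $M$ is normal, $z\in K_1\cup K_2$ whenever some unit vector $\bx$ satisfies $\|(M-z)\bx\|_2\le\eps$ or $\|\bx^\dagger(M-z)\|_2\le\eps$. In particular the eigenvalues of $M+tE$, $0\le t\le1$, lie in $K_1\cup K_2$. By continuity exactly $q$ of them lie in $K_1$, so $\dim\Ut=q$.

Invariance of $\Ut$ gives $Y^\dagger\Mt X=0$, so $C=-Y^\dagger EX$ and $\|C\|_2\le\eps$. If $\bv$ is a unit eigenvector of $X^\dagger(M+tE)X$ with eigenvalue $z$, then
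\[
(M-z)X\bv=-(tXX^\dagger+YY^\dagger)EX\bv ,
\]
and this vector has norm at most $\eps$. Hence $z\in K_1\cup K_2$. At $t=1$ all these eigenvalues lie in $K_1$, so by continuity the same is true at $t=0$.

Likewise, a unit left eigenvector of $Y^\dagger(M+tE)Y$ satisfies
$\bv^\dagger Y^\dagger(M-z)=-\bv^\dagger Y^\dagger E(XX^\dagger+tYY^\dagger)$.
At $t=1$ the eigenvalues are the remaining $n-q$ eigenvalues of $\Mt$, which lie in $K_2$. The same continuity argument finishes the proof.
\end{proof}

The next lemma gives three estimates for the part of an approximate eigenvector that lies outside $\U$. The first is a single-vector $\sin2\theta$ estimate of the kind introduced by Davis \cite{Davis}. The other two distribute this part over pairs of eigenvalues.

\begin{lemma}\label{lem:vec}
Let $\eps<\delta/2$. Suppose $z\in\mathbb C$ and a unit vector $\bx$ satisfy $\dist(z,\lambda_J)\le\eps$ and $e:=\|(M-z)\bx\|_2\le\eps$. Put $w_i=|\bu_i^\dagger\bx|^2$ and $s=\sum_{k\in J^c}w_k$. Then:
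\begin{enumerate}
\item $s\le\psi(e/\delta)<\frac12$.
\item $\displaystyle s\le\sum_{j\in J,\,k\in J^c}w_jw_k\,\frac{r_{jk}^2}{\eps^2}\,\psi\Big(\frac{\eps}{r_{jk}}\Big)$.
\item There is a non-negative array $(p_{jk})_{j\in J,k\in J^c}$ with $s=\sum_{j,k}p_{jk}\,\varphi(\eps/r_{jk})$, in which the row or column with index $i\in N$ has sum at most $w_i\big(1+|\lambda_i-z|^2/\eps^2\big)$.
\end{enumerate}
The same statements hold with $J$ and $J^c$ interchanged.
\end{lemma}

\begin{proof}
We may assume $s>0$ and, by scaling, $\eps=1$. Write $\rho_i=|\lambda_i-z|$, so that $\sum_iw_i\rho_i^2=e^2\le1$.

\emph{1.} Let $\rho=\dist(z,\lambda_J)<\delta/2$. Since $\rho_k\ge\delta-\rho$ for $k\in J^c$,
\[
e^2\ge(1-s)\rho^2+s(\delta-\rho)^2=(\rho-s\delta)^2+s(1-s)\delta^2 .
\]
The middle expression increases with $s$, and at $s=\frac12$ it is at least $\delta^2/4>e^2$. Hence $s<\frac12$ and $s(1-s)\le e^2/\delta^2$. Now apply Lemma~\ref{lem:psi}.1.

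\emph{2.} Let $t=\sum_iw_i\lambda_i$. The mean minimizes the second moment, so
\[
\sum_{j\in J,\,k\in J^c}w_jw_kr_{jk}^2\le\frac12\sum_{j,k\in N}w_jw_kr_{jk}^2=\sum_iw_i|\lambda_i-t|^2\le e^2\le1 .
\]
The numbers $w_jw_k/(s(1-s))$ form a probability distribution on $J\times J^c$. Under it, $r_{jk}^2$ takes values above $4$ and has mean at most $1/(s(1-s))$. By Jensen's inequality and Lemma~\ref{lem:psi}.3,
\[
\sum_{j\in J,\,k\in J^c}w_jw_k\,\chi(r_{jk}^2)\ge s(1-s)\,\chi\Big(\frac1{s(1-s)}\Big)=s .
\]

\emph{3.} For $j\in J$ put $\alpha_j=w_j\max(1-\rho_j^2,0)$, and let $\alpha=\sum_{j\in J}\alpha_j$. We have $\sum_iw_i(\rho_i^2-1)\le0$, and $\rho_k>1$ for $k\in J^c$. Therefore
\begin{equation}\label{eq:alpha}
\alpha\ge\sum_{k\in J^c}w_k(\rho_k^2-1)>0 .
\end{equation}
Define
\[
p_{jk}=\frac{\alpha_j}{\alpha}\,w_k\big(1+(r_{jk}-1)^2\big).
\]
Since $\varphi(1/r)=1/(1+(r-1)^2)$, we get $\sum_{j,k}p_{jk}\varphi(1/r_{jk})=s$. If $\alpha_j>0$, then $\rho_j<1$ and $\rho_k\ge r_{jk}-\rho_j\ge r_{jk}-1>0$. This gives $\sum_jp_{jk}\le w_k(1+\rho_k^2)$.

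For the row sums we use the inequality
\[
(1-\rho^2)\big(1+(r-1)^2\big)\le(1+\rho^2)\big((r-\rho)^2-1\big)\qquad(0\le\rho\le1,\ r\ge2).
\]
Indeed, the right side minus the left side equals $(1-\rho)^4$ at $r=2$, and its derivative in $r$ is $2(1+\rho^2)(r-\rho)-2(1-\rho^2)(r-1)\ge0$. Taking $\rho=\rho_j$ and $r=r_{jk}$ when $\alpha_j>0$, we obtain
\[
\sum_kp_{jk}\le\frac{w_j(1+\rho_j^2)}{\alpha}\sum_{k\in J^c}w_k(\rho_k^2-1)\le w_j(1+\rho_j^2)\qquad\text{\small(by \eqref{eq:alpha}).}
\]
Rows with $\alpha_j=0$ vanish.
\end{proof}

Our lower bounds come from placing a copy of Davis's extremal $2\times2$ example (see \cite{Davis} and \cite[Remark 2.9]{See1}) on each pair of an optimal matching.

\begin{lemma}\label{lem:lower}
For every $\eps>0$ there are a normal $\Mt$ with $\|E\|_2\le\eps$, Hermitian if $M$ is Hermitian, and an orthonormal eigenbasis of $\Mt$ such that
\[
\min_{|\widetilde J|=q}\ q\,\dsp\big(\U,\spn\{\but_l:l\in\widetilde J\}\big)^2=\W_\psi(\eps).
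\]
If $\eps<\delta/2$, this matrix also satisfies $q\,\dsp(\U,\Ut)^2=\W_\psi(\eps)$ and $\|E\|_F^2=2m\eps^2$.
\end{lemma}

\begin{proof}
Let $\pi$ be an optimal matching. It has $m$ pairs, because the weights are positive. For $(j,k)\in\pi$ put $s=\psi(\eps/r_{jk})$ and
\[
\but_j=\sqrt{1-s}\,\bu_j+\sqrt s\,\bu_k,\qquad
\but_k=-\sqrt s\,\bu_j+\sqrt{1-s}\,\bu_k,\qquad
\gamma_{jk}=\sqrt{s(1-s)}\,(\lambda_k-\lambda_j).
\]
For unmatched $i$ put $\but_i=\bu_i$. In this orthonormal basis the only off-diagonal entries of $M$ are $\but_j^\dagger M\but_k=\but_k^\dagger M\but_j=\gamma_{jk}$, and $|\gamma_{jk}|=\min(\eps,r_{jk}/2)$. Hence
\[
E=-\sum_{(j,k)\in\pi}\gamma_{jk}\big(\but_j\but_k^\dagger+\but_k\but_j^\dagger\big)
\]
has norm at most $\eps$ and makes $\Mt$ diagonal. It is Hermitian if $M$ is.

By \eqref{eq:metric}, the choice $\widetilde J=J$ gives the value $\W_\psi(\eps)$. For any other choice, average the last two expressions in \eqref{eq:metric}. Each of $\but_j$ and $\but_k$ contributes at least $\frac12\min(s,1-s)=\frac s2$, so no smaller value is possible.

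Finally, $|\lamt_j-\lambda_j|=|\lamt_k-\lambda_k|=sr_{jk}\le|\gamma_{jk}|\le\eps$. For $\eps<\delta/2$ it follows that $\Ut=\spn\{\but_j:j\in J\}$, and in that case every $|\gamma_{jk}|$ equals $\eps$.
\end{proof}

\subsection{The Exact Worst Case for a Matrix with Collinear Spectrum}\label{sec:exact}

\begin{prop}\label{prop:exact}
Suppose the eigenvalues of $M$ lie on a line in $\mathbb C$, and let $\eps<\delta/2$. Then every $E\in\mathbb C^{n\times n}$ with $\|E\|_2\le\eps$ satisfies
\[
q\,\dsp(\U,\Ut)^2~\le~\W_\psi(\eps)=\max_\pi\sum_{(j,k)\in\pi}\frac12\Bigg(1-\sqrt{1-\frac{4\eps^2}{|\lambda_j-\lambda_k|^2}}\,\Bigg).
\]
Equality holds for some normal $\Mt$, which is Hermitian if $M$ is.
\end{prop}

\begin{proof}
The equality case is Lemma~\ref{lem:lower}. For the bound we use the notation of Lemma~\ref{lem:comp}. We can write $M=aI+bH$ with $a,b\in\mathbb C$ and $H$ Hermitian, so $T_1$ is normal. Choose the columns $\bx_1,\dots,\bx_q$ of $X$ so that $T_1=\operatorname{diag}(t_1,\dots,t_q)$, and put $w_{il}=|\bu_i^\dagger\bx_l|^2$. Then $t_l=\sum_iw_{il}\lambda_i$ and
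\[
MX-XT_1=YC .
\]
Taking the $l$-th column of this identity gives
\begin{equation}\label{eq:col}
\sum_{i\in N}w_{il}|\lambda_i-t_l|^2=\|(M-t_l)\bx_l\|_2^2\le\eps^2 .
\end{equation}
Multiplying it on the left by $\bu_i^\dagger$ gives
\begin{equation}\label{eq:row}
\sum_{l=1}^qw_{il}|\lambda_i-t_l|^2=\|\bu_i^\dagger YC\|_2^2\le\eps^2\|Y^\dagger\bu_i\|_2^2=\eps^2\Big(1-\sum_{l=1}^qw_{il}\Big).
\end{equation}
Define the symmetric array
\[
p_{ik}=\frac{r_{ik}^2}{\eps^2}\sum_{l=1}^qw_{il}w_{kl}\qquad(i,k\in N).
\]
For each $i$,
\begin{align*}
\sum_{k\in N}p_{ik}
&=\frac1{\eps^2}\sum_{l=1}^qw_{il}\Big(|\lambda_i-t_l|^2+\sum_{k\in N}w_{kl}|\lambda_k-t_l|^2\Big)&&\text{\small(since $t_l$ is the mean)}\\
&\le\Big(1-\sum_{l=1}^qw_{il}\Big)+\sum_{l=1}^qw_{il}=1&&\text{\small(by \eqref{eq:row} and \eqref{eq:col}).}
\end{align*}
So the restriction of $p$ to $J\times J^c$ is doubly substochastic.

By Lemma~\ref{lem:comp} and \eqref{eq:col}, Lemma~\ref{lem:vec} applies to $\bx=\bx_l$ and $z=t_l$. Summing its second part over $l$, and using \eqref{eq:metric} and Lemma~\ref{lem:birk},
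\[
q\,\dsp(\U,\Ut)^2=\sum_{l=1}^q\sum_{k\in J^c}w_{kl}\le\sum_{j\in J,\,k\in J^c}p_{jk}\,\psi(\eps/r_{jk})\le\W_\psi(\eps).\qedhere
\]
\end{proof}

The two groups may interlace in any way. Evaluating $\W_\psi(\eps)$ is a linear assignment problem, and when the groups do not interlace its solution is explicit.

\begin{cor}\label{cor:ordered}
Let $M$ be Hermitian with $\lambda_1\le\dots\le\lambda_n$, let $J=\{1,\dots,q\}$, and let $\eps<(\lambda_{q+1}-\lambda_q)/2$. Then
\[
\max_{\|E\|_2\le\eps}\ q\,\dsp(\U,\Ut)^2=\sum_{i=1}^m\psi\Big(\frac{\eps}{\lambda_{q+i}-\lambda_{q+1-i}}\Big).
\]
\end{cor}

\begin{proof}
By Lemma~\ref{lem:psi}.2, $r\mapsto\psi(\eps/r)$ is decreasing and convex for $r\ge2\eps$. By monotonicity, some optimal matching uses exactly the indices $q-m+1,\dots,q+m$. Suppose it contains $(j,k)$ and $(j',k')$ with $j<j'$ and $k<k'$. Replacing these pairs by $(j',k)$ and $(j,k')$ keeps the sum of the two distances and spreads them apart. By convexity the weight does not decrease. Finitely many such exchanges produce the nested matching.
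\end{proof}

The gain over bounds that use only nearest-neighbor gaps can be arbitrarily large. Let $n=2q\ge4$ and $b\ge2$. Let the first group consist of $q-1$ copies of $0$ together with $b+1$, and the second of $q-1$ copies of $b$ together with $1$. Every eigenvalue is at distance $1$ from the other group, but a matching has at most two pairs at that distance. For $\eps<\frac12$ we therefore get
\[
\W_\psi(\eps)=2\psi(\eps)+(q-2)\psi(\eps/b),
\]
so the worst value of $\dsp$ tends to $0$ as $q,b\to\infty$. For the perturbation of Lemma~\ref{lem:lower}, which here is $\eps$ times a unitary matrix, all the bounds of \cite[Proposition 2]{Bha} equal $\eps/(1-\eps)$.

\subsection{Pairs of Normal Matrices with Well-clustered Spectrum}\label{sec:normal}

For a general normal $M$ the compression $T_1$ need not be normal. If $\Mt$ is normal, we can work with its eigenvectors instead. Put $w_{il}=|\bu_i^\dagger\but_l|^2$ for $i,l\in N$. This array is doubly stochastic, and expansion in the two eigenbases gives, as in \cite[Corollary 2]{Bha},
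\begin{equation}\label{eq:moments}
\sum_iw_{il}|\lambda_i-\lamt_l|^2=\|E\but_l\|_2^2\le\eps^2,\qquad
\sum_lw_{il}|\lambda_i-\lamt_l|^2=\|E\bu_i\|_2^2\le\eps^2 .
\end{equation}
For $\eps<\delta/2$ let $\widehat J=\{l:\but_l\in\Ut\}$. Put $s_l=\sum_{k\in J^c}w_{kl}$ for $l\in\widehat J$, and $s_l=\sum_{j\in J}w_{jl}$ for $l\notin\widehat J$. By \eqref{eq:metric},
\begin{equation}\label{eq:twosides}
q\,\dsp(\U,\Ut)^2=\sum_{l\in\widehat J}s_l=\sum_{l\notin\widehat J}s_l=\frac12\sum_{l\in N}s_l .
\end{equation}
Lemma~\ref{lem:vec} applies to $\bx=\but_l$ and $z=\lamt_l$, with $e=\|E\but_l\|_2$ and $s=s_l$. For $l\notin\widehat J$ we use it with $J$ and $J^c$ interchanged.

\begin{prop}\label{prop:gap}
Let $\Mt$ be normal, let $\eps<\delta/2$, and let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $E$. Then
\begin{equation}\label{eq:sing}
q\,\dsp(\U,\Ut)^2\le\min\Bigg(\sum_{i=1}^m\psi\Big(\frac{\sigma_i}\delta\Big),\ \frac12\sum_{i=1}^n\psi\Big(\frac{\sigma_i}\delta\Big)\Bigg).
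\end{equation}
In particular, with $\delta_\eps$ as in \eqref{eq:deltaeps},
\begin{equation}\label{eq:new}
\dsp(\U,\Ut)\le\min\Big(1,\sqrt{\tfrac{n-q}q}\Big)\frac{\eps}{\delta_\eps},
\qquad
\dsp(\U,\Ut)\le\frac{\|E\|_F}{\sqrt{2q}\,\delta_\eps}.
\end{equation}
For all $n$, $q$, $\delta$ and $\eps<\delta/2$, some pair $M,\Mt$ attains equality in both bounds \eqref{eq:new}.
\end{prop}

\begin{proof}
By Lemma~\ref{lem:vec}.1, $s_l\le\psi(\|E\but_l\|_2/\delta)$. The numbers $\|E\but_l\|_2^2$ are the diagonal entries of $E^\dagger E$ in an orthonormal basis. By Ky Fan's maximum principle, any $h$ of them are weakly majorized by $(\sigma_1^2,\dots,\sigma_h^2)$. Sums of an increasing convex function respect weak majorization \cite[Chapter II]{Bhatia}. Hence, by Lemma~\ref{lem:psi}.2, any $h$ of the $s_l$ have sum at most $\sum_{i\le h}\psi(\sigma_i/\delta)$. Taking $h=q$, $n-q$ and $n$ in \eqref{eq:twosides} proves \eqref{eq:sing}.

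Since $\delta_\eps^2=\delta^2(1-\psi(\eps/\delta))$, Lemma~\ref{lem:psi}.1 gives $\psi(\sigma/\delta)\le\sigma^2/\delta_\eps^2$ for $\sigma\le\eps$, with equality at $\sigma=\eps$. This proves \eqref{eq:new}. For equality, take $\lambda_j=0$ on $J$ and $\lambda_k=\delta$ on $J^c$ in Lemma~\ref{lem:lower}. Then $\W_\psi(\eps)=m\eps^2/\delta_\eps^2$ and $\|E\|_F^2=2m\eps^2$.
\end{proof}

Because $0<\psi(x)\le x$, we have $\delta_\eps>\delta-\eps$, so \eqref{eq:new} improves on \eqref{eq:old} for every $\eps$. The first bound says that the mean of $\sin^2\theta_1,\dots,\sin^2\theta_m$ obeys the sharp Davis--Kahan estimate however the two groups are placed in $\mathbb C$.

\begin{prop}\label{prop:match}
If $\Mt$ is normal and $\eps<\delta/2$, then
\[
q\,\dsp(\U,\Ut)^2~\le~\W_\varphi(\eps)=\max_\pi\sum_{(j,k)\in\pi}\frac{\eps^2}{\eps^2+(|\lambda_j-\lambda_k|-\eps)^2}~\le~\frac{\sqrt2+\sqrt3}2\,\W_\psi(\eps).
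\]
\end{prop}

\begin{proof}
For each $l\in N$ let $p^{(l)}$ be the array that Lemma~\ref{lem:vec}.3 provides for $\but_l$, regarded as an array on $J\times J^c$. Put $p=\frac12\sum_lp^{(l)}$. By \eqref{eq:moments}, the row or column of $p$ with index $i$ has sum at most
\[
\frac12\sum_{l\in N}w_{il}\Big(1+\frac{|\lambda_i-\lamt_l|^2}{\eps^2}\Big)\le1 .
\]
By \eqref{eq:twosides}, $q\,\dsp(\U,\Ut)^2=\sum_{j,k}p_{jk}\varphi(\eps/r_{jk})$. Now apply Lemma~\ref{lem:birk} and Lemma~\ref{lem:psi}.4.
\end{proof}

Together with Lemma~\ref{lem:lower}, this places the worst value of $\dsp$ over normal $\Mt$ between $\sqrt{\W_\psi(\eps)/q}$ and $1.26\sqrt{\W_\psi(\eps)/q}$, for every normal $M$.

\subsection{Perturbations that Destroy Normality}\label{sec:nonnormal}

Non-normal perturbations are classically handled through a Riccati equation; see Stewart \cite{Stewart} and Karow and Kressner \cite{KK}. In the second part of the next proposition we use that equation in the form found in \cite[Section 3]{See1}, together with a continuity argument as in \cite[Lemma 2.7]{See1}. We also need the following result of Bhatia, Davis, McIntosh and Koosis \cite{BDM,BDK} (see \cite[Section VII.2]{Bhatia}). If $A$ and $B$ are normal matrices whose spectra are at distance $\delta>0$, then every $Z$ of compatible size satisfies
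\begin{equation}\label{eq:bdm}
\delta\,\|Z\|_2\le3\,\|BZ-ZA\|_2 .
\end{equation}
(Their constant is less than $2.91$; we round it up.)

\begin{prop}\label{prop:nonnormal}
Let $M$ be normal and let $E$ be any matrix with $\|E\|_2\le\eps$.
\begin{enumerate}
\item If $\eps<\delta/2$, then $\dsp(\U,\Ut)\le\sqrt{m/q}\;2\eps/\delta$.
\item If $\eps<\delta/6$ and $\tau=\tan\big(\frac12\arcsin\frac{6\eps}\delta\big)$, then
\[
q\,\dsp(\U,\Ut)^2\le\min\Big(m\,\psi(\eps/\delta),\ \frac{\W_\psi(\eps)}{1-\tau^4}\Big).
\]
\end{enumerate}
\end{prop}

\begin{proof}
We use the notation of Lemma~\ref{lem:comp}.

\emph{1.} Let $\Omega=\{z:\dist(z,\lambda_J)<\delta/2\}$. By Lemma~\ref{lem:comp}, $(T_2-z)^{-1}$ is analytic near $\overline\Omega$. A point $z\in\partial\Omega$ is at distance at least $\delta/2$ from every $\lambda_i$, so for a unit vector $\bv$,
\[
\frac{\delta^2}4\le\|(M-z)^\dagger Y\bv\|_2^2=\|(T_2-z)^\dagger\bv\|_2^2+\|C^\dagger\bv\|_2^2 .
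\]
Hence $\|(T_2-z)^{-1}\|_2^2\le(\delta^2/4-\eps^2)^{-1}$ on $\partial\Omega$. By the maximum principle this also holds at $z=\lambda_j$ for $j\in J$. The identity $0=Y^\dagger(M-\lambda_j)\bu_j=CX^\dagger\bu_j+(T_2-\lambda_j)Y^\dagger\bu_j$ now gives
\[
\Big(\frac{\delta^2}4-\eps^2\Big)\|Y^\dagger\bu_j\|_2^2\le\eps^2\big(1-\|Y^\dagger\bu_j\|_2^2\big),
\]
that is, $\|Y^\dagger\bu_j\|_2\le2\eps/\delta$.

The subspace $\Ut^\perp$ is the perturbed subspace for the data $(M^\dagger,\Mt^\dagger,J^c)$. The same argument therefore gives $\|X^\dagger\bu_k\|_2\le2\eps/\delta$ for $k\in J^c$. Now use \eqref{eq:metric}.

\emph{2.} Work in the basis $(\bu_i)$, where $M=\Lambda_1\oplus\Lambda_2$ with diagonal blocks indexed by $J$ and $J^c$. If $\theta_1<\pi/2$, then $\Ut$ is the graph of a matrix $Z$ with singular values $\tan\theta_i$, and we can take
\[
X=\begin{bmatrix}I\\ Z\end{bmatrix}(I+Z^\dagger Z)^{-1/2},\qquad
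Y=\begin{bmatrix}-Z^\dagger\\ I\end{bmatrix}(I+ZZ^\dagger)^{-1/2}.
\]
In terms of the contraction $V=C/\eps$, the definition of $C$ becomes
\begin{equation}\label{eq:ric}
\Lambda_2Z-Z\Lambda_1=\eps R,\qquad R=(I+ZZ^\dagger)^{1/2}\,V\,(I+Z^\dagger Z)^{1/2}.
\end{equation}
By \eqref{eq:bdm}, $\delta\tan\theta_1\le3\eps(1+\tan^2\theta_1)$, that is, $\sin2\theta_1\le6\eps/\delta<1$.

The same reasoning applies to $M+tE$ for $0\le t\le1$, so along this path the largest angle never equals $\pi/4$. The angle vanishes at $t=0$, and it is continuous in $t$ because the Riesz projection is. Hence $\theta_1<\pi/4$, equation \eqref{eq:ric} is valid, and $\tan\theta_1\le\tau$.

Put $t_i=\tan^2\theta_i$ for $i\le m$ and $t_i=0$ for $i>m$. Let $V'_{ab}$ be the entries of $V$ in bases of left and right singular vectors of $Z$. The corresponding entries of $R$ are $\sqrt{(1+t_a)(1+t_b)}\,V'_{ab}$. The array $|V'_{ab}|^2$ is doubly substochastic with total sum at most $m$. Both $t_at_b$ and $\big(\sqrt{(1+t_a)(1+t_b)}-1\big)^2$ are at most $\frac12(t_a^2+t_b^2)$, and so
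\begin{equation}\label{eq:R}
\|R\|_F^2\le\sum_{i=1}^m(1+t_i)^2,\qquad\|R-V\|_F^2\le\sum_{i=1}^mt_i^2 .
\end{equation}
In the basis $(\bu_i)$, equation \eqref{eq:ric} gives
\begin{equation}\label{eq:entry}
|Z_{kj}|^2=\frac{\eps^2}{r_{jk}^2}|R_{kj}|^2=\psi_{jk}(1-\psi_{jk})|R_{kj}|^2,\qquad\psi_{jk}=\psi(\eps/r_{jk}).
\end{equation}

\emph{First bound.} Let $s_*=\psi(\eps/\delta)<\frac14$ and $h(s)=(1-s_*-s)/(1-s)^2$. The function $h$ is positive and increasing on $[0,\frac12]$, since $h'(s)=(1-2s_*-s)/(1-s)^3$. Thus
\begin{align*}
0&\ge\sum_{i=1}^m\Big(t_i-\frac{\eps^2}{\delta^2}(1+t_i)^2\Big)&&\text{\small(by \eqref{eq:entry} and \eqref{eq:R})}\\
&=\sum_{i=1}^m(\sin^2\theta_i-s_*)\,h(\sin^2\theta_i)&&\text{\small(since $\eps^2/\delta^2=s_*(1-s_*)$)}\\
&\ge h(s_*)\sum_{i=1}^m(\sin^2\theta_i-s_*)&&\text{\small(since $h$ is increasing).}
\end{align*}
Hence $\sum_i\sin^2\theta_i\le ms_*$.

\emph{Second bound.} For $a,b\in\mathbb C$ and $0\le s\le1$ we have
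\[
s|a|^2+(1-s)|b|^2-s(1-s)|a+b|^2=|sa-(1-s)b|^2\ge0 .
\]
So \eqref{eq:entry} implies $|Z_{kj}|^2\le\psi_{jk}|V_{kj}|^2+|R_{kj}-V_{kj}|^2$. The array $|V_{kj}|^2$ is doubly substochastic. Summing, and using Lemma~\ref{lem:birk} and \eqref{eq:R}, we get $\sum_i(t_i-t_i^2)\le\W_\psi(\eps)$. Finally,
\[
t_i-t_i^2=(1-t_i^2)\sin^2\theta_i\ge(1-\tau^4)\sin^2\theta_i .\qedhere
\]
\end{proof}

Thus for $\eps<\delta/6$ the first bound in \eqref{eq:new} holds without normality of $\Mt$. Since $\tau\le6\eps/\delta$, formula \eqref{eq:exact} holds for all normal $M$ with relative error $O((\eps/\delta)^4)$, uniformly in the dimension and the spectrum. For $\eps\le\delta/10$ we have $\tau\le\frac13$, and the factor is at most $81/80$.

\subsection{Pairs of Normal Matrices without a Separation Condition}\label{sec:nogap}

For $\eps\ge\delta/2$ the two groups may merge. Following \cite[Section 3.2]{Bha}, we then compare $\U$ with the nearest subspace spanned by $q$ of the vectors $\but_l$.

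\begin{prop}\label{prop:nogap}
Let $\Mt$ be normal, with any orthonormal eigenbasis. For all $\eps>0$ and $\delta\ge0$,
\[
\min_{|\widetilde J|=q}\ q\,\dsp\big(\U,\spn\{\but_l:l\in\widetilde J\}\big)^2\le\tfrac92\,\W_\psi(\eps).
\]
\end{prop}

\begin{proof}
Let $w_{il}$ be as in \eqref{eq:moments}, and put $\beta_l=\sum_{k\in J^c}w_{kl}$. Let $\widetilde J$ index the $q$ smallest $\beta_l$, and let $t$ be the largest of these. By \eqref{eq:metric}, it suffices to bound $D=\sum_{l\in\widetilde J}\beta_l=\sum_{l\notin\widetilde J}(1-\beta_l)$. We have
\[
D=(1-t)D+tD\le\sum_{l\in N}\beta_l(1-\beta_l)=\sum_{j\in J,\,k\in J^c}\kappa_{jk},\qquad\kappa_{jk}=\sum_lw_{jl}w_{kl}.
\]
Put $\rho_{il}=|\lambda_i-\lamt_l|/\eps$. Since $r_{jk}/\eps\le\rho_{jl}+\rho_{kl}$ and $2y\le2+\frac12y^2$, for every $l$ we have
\[
\frac1{\psi(\eps/r_{jk})}\le\max\Big(2,\frac{r_{jk}^2}{\eps^2}\Big)\le2+\rho_{jl}^2+\rho_{kl}^2+\tfrac12\rho_{jl}^2\rho_{kl}^2 .
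\]
Applying the two inequalities in \eqref{eq:moments} in turn,
\[
\sum_{k\in J^c}\frac{\kappa_{jk}}{\psi(\eps/r_{jk})}\le\sum_lw_{jl}\big(3+\tfrac32\rho_{jl}^2\big)\le\tfrac92 ,
\]
and the same holds for the sums over $j\in J$. Lemma~\ref{lem:birk} with $p_{jk}=\frac29\kappa_{jk}/\psi(\eps/r_{jk})$ completes the proof.
\end{proof}

By Lemma~\ref{lem:lower}, this bound is optimal for every $M$, $J$ and $\eps$, up to the factor $\frac92$.

\section{Application to the Null-space of a Graph Laplacian}\label{sec:graph}

Let $G$ be a weighted undirected graph with $n$ vertices and $q<n$ connected components. Its Laplacian $L$ has eigenvalues $0=\lambda_1=\dots=\lambda_q<\lambda_{q+1}\le\dots\le\lambda_n$ and null-space $\U$. Add edges of positive weight between different components, and let $\widetilde L$ be the new Laplacian. Write $\Delta$ for the largest total weight of new edges at a vertex. For $\Delta<\lambda_{q+1}/4$, it is shown in \cite[Proposition 4]{Bha} that $\dsp\le2\Delta/(\lambda_{q+1}-2\Delta)$.

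\subsection{Bound in Terms of the Spectrum of $L$}

\begin{prop}\label{prop:graph}
If $\Delta<\lambda_{q+1}/2$, then the span $\Ut$ of the eigenvectors for the $q$ smallest eigenvalues of $\widetilde L$ satisfies
\[
\dsp(\U,\Ut)\le\sqrt{\frac1q\sum_{i=1}^m\psi\Big(\frac{\Delta}{\lambda_{q+i}}\Big)}\le\frac{\sqrt2\,\Delta}{\lambda_{q+1}} .
\]
\end{prop}

\begin{proof}
The matrix $\widetilde L-L$ is the Laplacian of the new edges, so its eigenvalues lie in $[0,2\Delta]$ by Gershgorin's theorem. Take $M=L$ and $\Mt=\widetilde L-\Delta I$, so that $\|E\|_2\le\Delta$. The shift does not change eigenvectors, and the $q$ eigenvalues of $\Mt$ within $\Delta$ of $0$ are its smallest ones. Corollary~\ref{cor:ordered} gives the first inequality, and $\psi(x)\le2x^2$ gives the second.
\end{proof}

This doubles the admissible range of $\Delta$, lowers the bound, and takes the eigenvalues beyond $\lambda_{q+1}$ into account.

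\subsection{Example}

The graph studied in \cite[Section 4.4]{Bha} has $n=333$, $q=12$, $\Delta=3$ and $\lambda_{13}\approx18.436$. For it, $2\Delta/(\lambda_{13}-2\Delta)\approx0.482$. Proposition~\ref{prop:graph} gives $\dsp\le0.165$, even when $\lambda_{14},\dots,\lambda_{24}$ are all replaced by $\lambda_{13}$. The smaller values reported in \cite{Bha} for this graph use the individual weights of the new edges, while these two figures use only $\Delta$ and the spectrum of $L$.

\end{document}
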